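# On the Convergence and Coverage of Posteriors Based on Monte Carlo Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the normalizing constant of a model is estimated by simulation, the approximate posterior can be improper for every run length. Adding the observed data to the simulated sample removes this difficulty. For every jointly measurable model dominated by the sampling distribution, every proper prior, and every positive Harris recurrent sampler, the approximate posterior then converges in $L^1$ to the exact one, in probability over the data and the simulation. No compactness, continuity, or moment condition is needed. If an envelope for the importance weights is known, one more term gives almost sure convergence for almost all data. No algorithm that only evaluates the unnormalized densities can in general do without the proper prior, the exceptional null set of data, or (for fixed data) the envelope. We also construct credible regions whose coverage, averaged over prior, data, and simulation, is exactly nominal at every run length, however slowly the chain mixes. For positive Harris recurrent samplers and posteriors without flat spots, these regions converge to the exact highest posterior density regions.

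---

Smith (1992) proposed that the posterior in a model with an intractable normalizing constant be calculated from the Monte Carlo likelihood of Geyer and Thompson (1992). The data $x$ lie in a standard Borel space, and their distribution $Q_\theta$ has density

$$l(\theta,x)=\frac{w(\theta,x)}{c(\theta)},\qquad c(\theta)=\int w(\theta,y)\,dQ(y),$$

with respect to a probability measure $Q$. The weight $w$ is known, nonnegative, finite, and jointly measurable. The constant $c(\theta)$ is positive and finite but unknown. The prior $\Pi$ is a probability measure with density $\pi$ with respect to a σ-finite measure $\mu$. The marginal distribution $M$ of the data has density $m(x)=\int l(\theta,x)\,d\Pi(\theta)$, and the posterior $H$ has density $h(\theta)=l(\theta)\pi(\theta)/m(x)$, where $l(\theta)$ abbreviates $l(\theta,x)$.

We can simulate a Markov chain $X_1,X_2,\ldots$ with kernel $P$ and invariant distribution $Q$. Neither $P$ nor $Q$ depends on the data, although the starting point may. Unless otherwise stated, the chain is positive Harris recurrent, so the ergodic theorem holds from every starting point (Meyn and Tweedie, 1993, Chapter 17). The Monte Carlo likelihood

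$$\frac{w(\theta,x)}{\frac1n\sum_{i=1}^n w(\theta,X_i)}\tag{1}$$

then converges almost surely to $l(\theta)$ for each $\theta$.

Geyer and Tierney (1992) observed that this is not enough for Bayesian inference, because (1) need not be integrable against the prior. Under continuity conditions they obtained convergence of the posterior restricted to a compact set, and they doubted that the restriction could be removed in general.

The difficulty arises in simple models. Let $x$ be one normal observation with mean $\xi$ and precision $\tau$, and let the $X_i$ be independent standard normal. Put $d=\min_{i\le n}|X_i-x|$. For $|\xi-x|<d/3$, expression (1) exceeds a positive constant times $\exp(\tau d^2/6)$. With independent normal and lognormal priors on $\xi$ and $\tau$, the approximate posterior is almost surely improper, for every $x$ and every $n$.

Later methods, reviewed by Haran, Kang, and Park (2026), make other demands. Those of Møller, et al. (2006) and Murray, Ghahramani, and MacKay (2006) need exact draws from $Q_\theta$. That of Lyne, et al. (2015) needs signed unbiased estimates of $1/c(\theta)$. The convergence theorems of Atchadé, Lartillot, and Robert (2013) and Liang, et al. (2016) assume compactness or boundedness. The closest results to ours are those of Habeck, Rudolf, and Sprungk (2020), who bound the error of the posterior in terms of moments of the estimated constant and of its reciprocal.

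This paper studies the modification

$$l_n(\theta)=\frac{(n+1)\,w(\theta,x)}{a(\theta)+w(\theta,x)+\sum_{i=1}^n w(\theta,X_i)},\tag{2}$$

where $a$ is a finite nonnegative measurable function, possibly zero, and $0/0$ is read as 1. Putting the data among the simulations is an old device. Harrison (2012) used it to obtain valid importance sampling $p$-values, and it underlies ranking noise contrastive estimation (Ma and Collins, 2018). We show that it supplies the missing control of the tails.

Since $l_n\le n+1$, the function $l_n\pi$ can be normalized to a probability density $h_n$ whenever $0<m(x)<\infty$. Writing $\|\cdot\|$ for the norm of $L^1(\Pi)$, the triangle inequality gives

$$\int|h_n-h|\,d\mu\le \frac{2\,\|l_n-l\|}{m(x)}.\tag{3}$$

To bound (2) from above we may discard terms of the denominator. The following lemma shows that a positive fraction of the terms can be made independent.

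**Lemma 1** *There is a probability measure $\nu$, equivalent to $Q$ and bounded by a multiple of $Q$, with the following property. For any initial distribution one can define, using auxiliary randomization, times $T_1<T_2<\cdots$ such that $\sup_j T_j/j<\infty$ almost surely and the $Z_j=X_{T_j}$ are independent with distribution $\nu$. From time $T_1$ on, the chain is distributed as a chain started from $\nu$.*

PROOF. There are a set $C$ with $Q(C)>0$, an integer $q\ge1$, a number $\delta>0$, and a probability measure $\nu_0$ such that $P^q(y,\cdot)\ge\delta\nu_0$ for $y\in C$ (Meyn and Tweedie, 1993, Theorem 5.2.2). Let $R=\sum_{k\ge1}2^{-k}P^k$, $\nu=\nu_0R$, and $\beta=2^{-q}\delta$. Since $R\ge2^{-q}P^qR$, we have $R(y,\cdot)\ge\beta\nu$ for $y\in C$. Hence $Q=QR\ge\beta Q(C)\nu$, and irreducibility gives $Q\ll\nu$.

Retain each time independently with probability $1/2$. The retained states form a Markov chain with kernel $R$, which we split as in Nummelin (1978) and Mykland, Tierney, and Yu (1995). That is, we mark a transition from $y\in C$ to $y'$ with probability $\beta\,[d\nu/dR(y,\cdot)](y')$, and let $T_j$ be the original time at which the $j$th marked transition ends. Given the past, a transition out of $C$ is marked and ends in a set $A$ with probability $\beta\nu(A)$. The strong Markov property now gives the assertions about distributions.

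The number of retained times $i\le n$ with $X_i\in C$ is almost surely asymptotic to $nQ(C)/2$, and the corresponding marks are independent Bernoulli($\beta$) variables. Hence $T_j/j\to2/(\beta Q(C))$. □

Let $E_L$ be the event that $T_j\le Lj$ for all $j$, where $L$ is a positive integer. These events increase to an event of probability one. On $E_L$, with $k=\lfloor n/L\rfloor$,

$$n+1\le L(k+1)\qquad\text{and}\qquad\sum_{i=1}^n w(\theta,X_i)\ge\sum_{j=1}^k w(\theta,Z_j)\quad\text{for all }\theta.\tag{4}$$

**Theorem 1** *For any jointly measurable model as above, any proper prior, any positive Harris recurrent sampler, and any $a$ (including $a=0$), if $x$ has distribution $M$, then $\|l_n-l\|\to0$ and $\int|h_n-h|\,d\mu\to0$ in probability, jointly over the data and the simulation.*

PROOF. Convergence in probability is preserved by an absolutely continuous change of measure. Since $M\ll\nu$, it suffices by (3) to show that $\|l_n-l\|\to0$ in probability when $x$ has distribution $\nu$. In that case $x,Z_1,Z_2,\ldots$ are independent and identically distributed. Put

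$$g_k(\theta)=\frac{(k+1)\,w(\theta,x)}{w(\theta,x)+\sum_{j=1}^k w(\theta,Z_j)},\qquad g(\theta)=\frac{w(\theta,x)}{\int w(\theta,y)\,d\nu(y)}.$$

The last integral is positive and finite by Lemma 1. For each $\theta$ we have $Eg_k(\theta)=1$ by symmetry, $Eg(\theta)=1$, and $g_k(\theta)\to g(\theta)$ almost surely. By Tonelli's theorem $g_k\to g$ almost everywhere $[\Pr\times\Pi]$, and by Scheffé's theorem the convergence holds in $L^1(\Pr\times\Pi)$. So the $g_k$ are uniformly integrable.

By (4), $l_n\le Lg_{\lfloor n/L\rfloor}$ on $E_L$. Hence the functions $l_n1_{E_L}$ are also uniformly integrable. They converge almost everywhere to $l\,1_{E_L}$, by the ergodic theorem and Tonelli's theorem. Since $\Pr\times\Pi$ is finite, it follows that $E(1_{E_L}\|l_n-l\|)\to0$. Now let $L\to\infty$. □

Geyer and Tierney combined the theorems of Tonelli and Scheffé to treat mixtures of complete data posteriors, which integrate to one over the parameter. The functions $g_k$ integrate to one only when the data and the simulation are integrated out as well, and this is why Theorem 1 averages over the data.

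To fix the data we use the term $a$. Call a positive function $a$ an *envelope* if

$$w(\theta,x)\le a(\theta)\,b(x)\qquad\text{for all }\theta\text{ and }x\tag{5}$$

for some measurable $b\ge1$ that is finite almost everywhere $[Q]$. The function $b$ need not be known, and neither $a$ nor $b$ need be integrable. Any positive multiple of an envelope is an envelope.

In an exponential family, $w(\theta,x)=\exp\langle\theta,\phi(x)\rangle$, we may take $a(\theta)=\exp(|\theta|^2/2)$. More generally, suppose the parameter space is a metric space exhausted by compact sets $K_1\subset K_2\subset\cdots$, and $w$ is continuous in $\theta$. Take any convenient probability measure $\rho$ with $Q\ll\rho$, and choose constants $a_k>0$ with $\sum_k\rho\{x:\max_{K_k}w(\cdot,x)>a_k\}<\infty$. By the Borel-Cantelli lemma, the function equal to $a_k$ on $K_k\setminus K_{k-1}$ (with $K_0$ empty) is an envelope.

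**Theorem 2** *Under the conditions of Theorem 1, suppose that $a$ is an envelope. Then for almost all $x$ $[M]$ and almost all sample paths of the Markov chain, $\sup_n l_n$ is integrable $[\Pi]$, and $h_n\to h$ almost everywhere $[\mu]$ and in $L^1$.*

PROOF. Fix $\theta$ and let

$$v_j=\min\{w(\theta,Z_j)/a(\theta),\,1\},\qquad \sigma_k=v_1+\cdots+v_k,\qquad D(\theta)=\sup_{k\ge0}\frac{k+1}{1+\sigma_k}.$$

The mean $p=p(\theta)$ of $v_j$ lies in $(0,1]$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the sequence $\exp(kp/2-\sigma_k)$ is a nonnegative supermartingale starting at 1. If $pD(\theta)>t\ge2$, then for some $k$

$$kp>t(1+\sigma_k)-p\ge t-1+2\sigma_k,$$

so the supermartingale exceeds $e^{(t-1)/2}$. By the maximal inequality this has probability at most $e^{-(t-1)/2}$. Integration over $t$ gives $ED(\theta)\le4/p(\theta)$. Hence for each $x$

$$E\int\frac{w(\theta,x)}{a(\theta)}D(\theta)\,d\Pi(\theta)\le4\Lambda(x),\qquad\text{where}\quad\Lambda(x)=\int\frac{w(\theta,x)}{a(\theta)p(\theta)}\,d\Pi(\theta).\tag{6}$$

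By (5), $w/a\le b\min(w/a,1)$. Therefore

$$\int\frac{\Lambda(x)}{b(x)}\,d\nu(x)\le\int\frac{p(\theta)}{p(\theta)}\,d\Pi(\theta)=1,$$

and $\Lambda$ is finite almost everywhere $[\nu]$, hence almost everywhere $[M]$.

Fix $x$ with $\Lambda(x)<\infty$ and $0<m(x)<\infty$. Almost every sample path lies in some $E_L$, and then (4) gives

$$\sup_n l_n(\theta)\le L\,\frac{w(\theta,x)}{a(\theta)}\,D(\theta).$$

By (6) the right side is integrable for almost every path. By the ergodic theorem and Tonelli's theorem, $l_n\to l$ almost everywhere $[\Pi]$ for almost every path. Dominated convergence gives $\|l_n-l\|\to0$, and both assertions about $h_n$ follow. □

Both proofs use only pointwise convergence and an upper bound, so they also repair other approximations. If $\tilde l_n$ is nonnegative, jointly measurable, and converges almost surely to $l$ for each $\theta$ and $x$, then Theorems 1 and 2 hold with $\min(\tilde l_n,2l_n)$ in place of $l_n$.

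Exact integration over the parameter is not needed either. Draw $\theta_1,\theta_2,\ldots$ independently from the prior and estimate $H(A)$ by

$$\frac{\sum_{j=1}^n l_n(\theta_j)1_A(\theta_j)}{\sum_{j=1}^n l_n(\theta_j)}.\tag{7}$$

This converges to $H(A)$ provided $n^{-1}\sum_{j\le n}|l_n(\theta_j)-l(\theta_j)|\to0$. Given the data and the chain, this average has mean $\|l_n-l\|$, so it tends to zero in probability under Theorem 1. Under Theorem 2 its upper limit is almost surely at most $\|\sup_{k\ge N}|l_k-l|\,\|$ for every $N$, so it tends to zero almost surely.

Three restrictions remain: a null set of data is excluded, the prior is proper, and the result for fixed data uses an envelope. We now show that they are not peculiar to (2).

Let $Q$ be uniform on $[0,1)$, and divide the parameter space $[0,\infty)$ into blocks $B_k=[k,k+1)$, $k\ge0$. The prior has constant Lebesgue density $\pi_k$ on $B_k$, with either $\pi_k=2^{-k-1}$ (the proper prior) or $\pi_k=1$ (the flat prior). Let $\mathcal W$ be the class of weights $w$ that are bounded on each $B_k\times[0,1)$ and have $0<m(x)<\infty$ for every $x$. Let $\mathcal W_1$ be the subclass with $\sup_\theta w(\theta,x)<\infty$ for every $x$, for which $a=1$ is an envelope.

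By an *algorithm* we mean a measurable rule of the following kind. It is given $x$ and an independent random input. It evaluates $w$ at points $(\theta,y)$ of its choice, each of which may depend on the earlier values. It issues an infinite sequence of estimates of $H(B_0)$, each after finitely many evaluations. This includes Metropolis-Hastings schemes with any amount of nesting or adaptation. It includes (7) with independent uniform $X_i$ and $a=1$. It does not include methods that are supplied with exact draws from $Q_\theta$.

**Theorem 3** *There is no algorithm whose estimates converge in probability to $H(B_0)$ in any one of the following senses:*

*(a) with the proper prior, at $x=0$, for every $w\in\mathcal W_1$;*

*(b) with the flat prior, when $x$ is drawn from $Q$, for every $w\in\mathcal W_1$;*

*(c) with the proper prior, at almost every fixed $x$, for every $w\in\mathcal W$.*

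PROOF. Suppose there is such an algorithm. Take $x=0$ in (a), and draw $x$ from $Q$ in (b) and (c). In each case the estimates converge in probability jointly over $x$ and the random input, and probabilities below refer to both. Write $m_k(x)=\int_{B_k}l(\theta,x)\,d\theta$, so that $m=\sum\pi_km_k$. We always take $w=1$ on $B_0$, so that $H(B_0)=\pi_0/m(x)$.

Given $w$, $n$, and $\epsilon>0$, call a set of pairs $(\theta,y)$ *unseen* if the algorithm evaluates $w$ in that set before its $n$th estimate with probability at most $\epsilon$. There is an $N$ such that among any $N$ disjoint measurable sets at least one is unseen. Indeed, choose $q$ so that more than $q$ evaluations are made with probability at most $\epsilon/2$, and take $N\ge2q/\epsilon$. The first $q$ evaluations meet at most $q$ of the sets, so they meet some particular set with probability at most $\epsilon/2$.

Now let $k\ge1$, let $I\subset[0,1)$ be an interval, and let $\eta>0$. We claim that $w$ can be changed on an unseen subset of $B_k\times I$ so that

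$$\bigl|m_k(x)-1_I(x)/|I|\bigr|\le\eta\qquad\text{for all }x.\tag{8}$$

Divide $B_k$ into $N$ equal intervals $B^i$ and $I$ into $N$ equal intervals $I^i$, indexed modulo $N$. The $N$ sets $\bigcup_iB^i\times I^{i+s}$, $0\le s<N$, are disjoint, so one of them, say $A$, is unseen. Add $\lambda1_A$ to $w$. As $\lambda\to\infty$, the new density $(w+\lambda1_A)/(c+\lambda|I|/N)$ converges uniformly on $B_k\times[0,1)$ to $N1_A/|I|$. The integral of this limit over $B_k$ is $1_I/|I|$, so (8) holds for large $\lambda$. We call this operation *moving block $k$ to $I$*.

We construct weights $w_0,w_1,\ldots$ in the relevant class, with marginal densities $m^{(0)},m^{(1)},\ldots$. Having $w_j$, choose $n_j$ larger than its predecessors such that the $n_j$th estimate under $w_j$ is within $2^{-j}$ of $\pi_0/m^{(j)}(x)$ with probability at least $1-2^{-j}$. Obtain $w_{j+1}$ by changing $w_j$ on a set that is unseen for $w_j$, $n_j$, and $\epsilon=2^{-j}$. Each block will be changed only finitely often, so there is a limit $w_\infty$.

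By the Borel-Cantelli lemma, almost surely for all large $j$ the $n_j$th estimate under $w_j$ has the stated accuracy and is issued without any evaluation in the set changed at step $j$. By induction on $i$, for such $j$ the computation up to the $n_j$th estimate is the same under every $w_i$ with $i\ge j$. It is therefore the same under $w_\infty$. So under $w_\infty$

$$(n_j\text{th estimate})-\pi_0/m^{(j)}(x)\to0\qquad\text{almost surely.}\tag{9}$$

It remains to choose the changes so that (9) contradicts convergence.

For (a) and (b), let $I_k=[2^{-k},2^{1-k})$, and start with $w_0(\theta,y)=1_{I_k}(y)$ on $B_k$, $k\ge1$. Make the changes in pairs. First choose $k\ge1$, larger than any used before, such that $B_k\times[0,1)$ is unseen, and replace the weight there by $1_{[0,\pi_k)}(y)$. Then move block $k$ to $I_k$ with $\eta=2^{-k}$.

On $B_k$ the limit $w_\infty$ is bounded, and it is at most 1 for $y\notin I_k$. The $I_k$ are disjoint, and $\pi_0\le m^{(\infty)}\le m^{(0)}+1$, so $w_\infty\in\mathcal W_1$. By (8), $m^{(2j)}\to m^{(\infty)}$. The first change of each pair raises $m$ by exactly 1 on $[0,\pi_k)\setminus I_k$. Hence $m^{(2j+1)}(x)\to m^{(\infty)}(x)+1$, at $x=0$ in case (a) and at every $x$ in case (b). By (9), a subsequence of the estimates converges almost surely to the wrong value.

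For (c), start with $w_0=1$ and always take $\eta=1/10$. For $k=1,2,\ldots$ in turn, move block $k$ successively to each of the $2^{k+1}$ intervals $[i\pi_k,(i+1)\pi_k)$, and finally to $[0,1)$. Whenever a block has been finished, $0.9\le m\le1.1$ everywhere, and the same bounds show that $w_\infty\in\mathcal W$. When block $k$ has just been moved to the short interval containing $x$,

$$m(x)\ge0.9(1-\pi_k)+1-0.1\pi_k\ge1.65.$$

So $\pi_0/m^{(j)}(x)$ fails to converge for every $x$. By (9), for almost every $x$ the estimates do not converge in probability. □

Hiding mass where a procedure does not look is the method of Bahadur and Savage (1956), and of Jacob and Thiery (2015) for nonnegative unbiased estimation. Their conclusions concern procedures that stop, whereas Theorem 3 rules out even convergence in the limit.

More can be said for finite $n$ if the chain is run through the data, as in the serial test of Besag and Clifford (1989). Draw $J$ uniformly from $\{0,\ldots,n\}$ and put $Y_J=x$. Generate $Y_{J+1},\ldots,Y_n$ with $P$, and $Y_{J-1},\ldots,Y_0$ with the time reversal of $P$, which for a Metropolis-Hastings kernel is $P$ itself. Call $Y=(Y_0,\ldots,Y_n)$ a *serial run through $x$*. Let

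$$\bar l(\theta)=\frac1{n+1}\sum_{i=0}^nl(\theta,Y_i),\qquad\delta_n=\int E_Q|\bar l(\theta)-1|\,d\Pi(\theta),$$

where $E_Q$ denotes expectation for a stationary run. Thus $\delta_n$ is the mean absolute relative error of the usual estimate of $c(\theta)$, averaged over the prior.

**Theorem 4** *Let the prior be proper and let $P$ be any kernel with invariant distribution $Q$. Compute (2) with $a=0$ from the $n$ simulated states of a serial run through $x$. If $x$ has distribution $M$, then*

$$E\int|h_n-h|\,d\mu\le2\delta_n.$$

*If the stationary chain is ergodic, then $\delta_n\to0$.*

PROOF. Suppose first that $x$ has distribution $Q$. Then $Y$ is a stationary run independent of $J$. Since $l_n(\theta)=l(\theta,Y_J)/\bar l(\theta)$,

$$E\bigl(|l_n(\theta)-l(\theta)|\bigm|Y\bigr)=\frac1{n+1}\sum_{j=0}^n\left|\frac{l(\theta,Y_j)}{\bar l(\theta)}-l(\theta,Y_j)\right|=|1-\bar l(\theta)|.$$

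By our convention this also holds when $\bar l(\theta)=0$. Hence

$$\int E\bigl(\|l_n-l\|\bigm|x\bigr)\,dQ(x)=\delta_n.\tag{10}$$

Taking expectations in (3) and integrating against $dM=m\,dQ$ gives the inequality. The integrand in $\delta_n$ is at most 2, and it tends to zero by the mean ergodic theorem. □

No moment of the reciprocal of the estimated constant appears. For independent sampling, truncation of $l$ at $\lambda$, as in Chatterjee and Diaconis (2018), gives $\delta_n\le\sqrt{\lambda/n}+2\Pr\{l(\theta,x)>\lambda\}$ for every $\lambda>0$, where $(\theta,x)$ is drawn from the prior and the model.

Identity (10) also settles the case with missing data, which Geyer and Tierney raised as well. Suppose the model describes complete data $(x,y)$, of which only $x$ is observed. The likelihood is then $l(\theta)=\int l(\theta,x,y)\,dQ(y|x)$. Let $y_1,y_2,\ldots$ be a positive Harris recurrent chain with invariant distribution $Q(\cdot|x)$, whose kernel and initial distribution depend measurably on $x$. Make a separate serial run through each $(x,y_j)$, $j\le N$, compute (2) with $a=0$ from each, and let $l_{N,n}$ be the average of the results.

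**Corollary 1** *Let the prior be proper, both samplers be positive Harris recurrent, and $x$ have its marginal distribution under the model. If $n\to\infty$ and $N/n\to\infty$, the posterior density based on $l_{N,n}$ converges to the exact posterior density in $L^1$, in probability.*

PROOF. As in Theorem 1, it suffices to show that $\|l_{N,n}-l\|\to0$ in probability when $x$ has its marginal distribution under $Q$. Suppose first that the chain $y_j$ is stationary. Then each $(x,y_j)$ has distribution $Q$, and (10) gives

$$E\|l_{N,n}-l\|\le\delta_n+E\Bigl\|\frac1N\sum_{j=1}^Nl(\cdot,x,y_j)-l\Bigr\|.$$

The last term tends to zero by the mean ergodic theorem for fixed $(\theta,x)$ and dominated convergence, the dominating function being $2l$.

For another initial distribution, fix $x$. By the last assertion of Lemma 1, the chain can be coupled with a stationary one so that the first from some finite time $T$ on coincides with the second from some finite time $T'$ on. Use the same serial runs for the shared states. Every term lies between 0 and $n+1$, so the two versions of $l_{N,n}$ differ uniformly by at most $(n+1)\max(T,T')/N$, which tends to zero. □

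We turn to highest posterior density regions, again with complete data. Let

$$r(\theta,x)=H\{\theta':h(\theta')\le h(\theta)\},\qquad S_\alpha=\{\theta:r(\theta,x)\ge\alpha\}.$$

Say that the posterior has *no flat spots* if $H\{h=\gamma\}=0$ for every $\gamma$. Then $r(\cdot,x)$ is uniformly distributed under $H$, and $S_\alpha$ is the level set of $h$ with content $1-\alpha$.

Convergence theorems do not tell us the coverage of an approximate region at the run length actually used. Existing methods for assessing or correcting Bayesian coverage simulate data from the model (Lee, Nicholls, and Ryder, 2019; Patel, et al., 2024), which here cannot be done exactly. Inverting Monte Carlo tests gives valid confidence sets (Harrison, 2012; Dombowsky, Engelhardt, and Ramdas, 2026), but these do not in general approach $S_\alpha$, whose frequentist coverage varies with $\theta$. The following construction gives both exact coverage and convergence to $S_\alpha$. It converts the observed score into an exact draw from a surrogate model that we can simulate.

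Let $s(\theta,y)$ be a jointly measurable score with values in $[0,1]$. It may be random, but it must be independent of the parameter, the data, and the simulations below. Our main choice is

$$s(\theta,y)=\int_{\{\theta':\,h_n(\theta'|y)\le h_n(\theta|y)\}}h_n(\theta'|y)\,d\mu(\theta').\tag{11}$$

Here $h_n(\cdot|y)$ is obtained from (2) with $y$ in place of $x$, using one preliminary run from a fixed initial distribution, and $s=0$ where $h_n$ is undefined.

For any run $Y$, let $G_\theta^Y$ be the distribution that puts mass proportional to $w(\theta,Y_i)$ at $s(\theta,Y_i)$, $i=0,\ldots,n$, with equal masses if all the weights vanish. For a distribution $G$ on $[0,1]$, write $G^{-1}(u)=\inf\{t\in[0,1]:G[0,t]\ge u\}$.

Let $Y$ be a serial run through $x$. Let $Y'$ be an independent pilot run of the same length from any fixed initial distribution, and let $V$ and $V'$ be independent uniform variables. For every $\theta$ put

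$$u(\theta)=G_\theta^Y\bigl[0,s(\theta,x)\bigr)+V\,G_\theta^Y\{s(\theta,x)\},\qquad t(\theta)=(G_\theta^{Y'})^{-1}\bigl(u(\theta)\bigr).$$

The quantity $u(\theta)$ is a randomized version of Harrison's $p$-value, computed from a serial run. Next draw $\theta_1,\ldots,\theta_n$ independently from the prior, and draw $t_j$ from $G_{\theta_j}^{Y'}$. Define

$$U(\theta)=\frac{\#\{j:t_j<t(\theta)\}+V'\bigl(1+\#\{j:t_j=t(\theta)\}\bigr)}{n+1},\qquad C_\alpha=\{\theta:U(\theta)\ge\alpha\}.$$

**Theorem 5** *Let $\theta$ be drawn from a proper prior and $x$ from $Q_\theta$. For any kernel $P$ with invariant distribution $Q$, irreducible or not, any score as above, and every $n\ge1$,*

$$\Pr(\theta\in C_\alpha)=1-\alpha,\qquad0\le\alpha\le1,\tag{12}$$

*where the probability is over the parameter, the data, and the simulation. If in addition the sampler is positive Harris recurrent, the score is (11), and the posterior has no flat spots for almost all $x$ $[M]$, then*

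$$E\sup_{0\le\alpha\le1}H(C_\alpha\,\triangle\,S_\alpha)\to0.\tag{13}$$

PROOF. We use the following fact (Rüschendorf, 2009). If $\xi$ has distribution $G$ and $V$ is an independent uniform variable, then $u=G[0,\xi)+VG\{\xi\}$ is uniform and $G^{-1}(u)=\xi$ almost surely.

Given $\theta$, the pair $(J,Y)$ has density $l(\theta,Y_J)$ with respect to the distribution under which $J$ is uniform and $Y$ is an independent stationary run. So given $(s,\theta,Y)$, the index $J$ has probabilities proportional to $w(\theta,Y_j)$, and $s(\theta,x)$ has distribution $G_\theta^Y$. Hence $u(\theta)$ is uniform given $(s,\theta,Y,Y')$, and $t(\theta)$ has conditional distribution $G_\theta^{Y'}$. Now $\theta$ is independent of $(s,Y')$. Therefore, given $(s,Y')$, the variables $t(\theta),t_1,\ldots,t_n$ are independent with common distribution

$$\bar G=\int G_{\theta'}^{Y'}\,d\Pi(\theta').$$

The randomized rank $U(\theta)$ is thus uniform, which proves (12).

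To prove (13) we compare $r$ with $s$, then $s$ with $t$, and then $t$ with $U$. Note that $\theta$ has distribution $H$ given the data and all the simulations.

Suppose that $h_n\to h$ in $L^1$ and almost everywhere, and that $h$ has no flat spots. At each $\theta$ where $h_n(\theta)\to h(\theta)$, the indicator of $\{h_n\le h_n(\theta)\}$ converges to that of $\{h\le h(\theta)\}$ almost everywhere $[H]$. So (11), evaluated at $y=x$, converges to $r(\theta,x)$, and $\int|s-r|\,dH\to0$. By passing to subsequences, $L^1$ convergence alone gives the same conclusion. Theorem 1, another passage to subsequences, and bounded convergence now give

$$E|s(\theta,x)-r(\theta,x)|\to0.\tag{14}$$

Because the score changes with $n$, the next step needs an ergodic theorem that is uniform over sets. Let $A_nf$ denote the average of $f$ over a run $Y^*$ of $n+1$ states from a fixed initial distribution. For $0\le f\le1$, the variables $f(Y^*_{i+1})-Pf(Y^*_i)$ are martingale differences bounded by 1, so $E|A_n(f-Pf)|\le2/\sqrt n$. Put $f_k=k^{-1}\sum_{j=1}^kP^jf$. Telescoping gives $E|A_n(f-f_k)|\le2k/\sqrt n$. Also

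$$\Bigl|f_k(y)-\int f\,dQ\Bigr|\le e_k(y)=\sup_B\Bigl|\frac1k\sum_{j=1}^kP^j(y,B)-Q(B)\Bigr|,$$

and $e_k(y)\to0$ for every $y$ by the coupling used for Corollary 1. Since $EA_ne_k\to\int e_k\,dQ$, letting first $n$ and then $k$ tend to infinity gives

$$\sup_{0\le f\le1}E\Bigl|A_nf-\int f\,dQ\Bigr|\to0.$$

Fix $\theta$ and apply this to $f=1_B\min\{l(\theta,\cdot),\lambda\}/\lambda$. The discarded part of $l(\theta,\cdot)1_B$ is at most $(l(\theta,\cdot)-\lambda)^+$, whatever $B$ may be. The average of this bound converges to its integral, which is small for large $\lambda$. Hence $A_n(l(\theta,\cdot)1_B)-Q_\theta(B)\to0$ in probability, uniformly in $B$. Since $A_nl(\theta,\cdot)\to1$, the same is true after the weights are normalized.

For distributions on $[0,1]$ define the Wasserstein distance

$$W(G,G')=\int_0^1\bigl|G[0,t]-G'[0,t]\bigr|\,dt=\int_0^1\bigl|G^{-1}(u)-G'^{-1}(u)\bigr|\,du.$$

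Let $G_\theta$ be the distribution of $s(\theta,\cdot)$ under $Q_\theta$, and let $Y^*$ be independent of $s$. Taking $B=\{y:s(\theta,y)\le t\}$ above and using bounded convergence, we obtain

$$\int E\,W(G_\theta^{Y^*},G_\theta)\,d\Pi(\theta)\to0.\tag{15}$$

Now $s(\theta,x)$ and $t(\theta)$ are the quantiles of $G_\theta^Y$ and $G_\theta^{Y'}$ at the same conditionally uniform variable $u(\theta)$. So

$$E|t(\theta)-s(\theta,x)|=E\,W(G_\theta^Y,G_\theta^{Y'})\le E\,W(G_\theta^Y,G_\theta)+E\,W(G_\theta^{Y'},G_\theta).$$

The second term tends to zero by (15). For the first, $(\theta,Y)$ has density $\bar l(\theta)$ with respect to the product of $\Pi$ and the distribution of a stationary run. Since $W\le1$, this term is at most $\delta_n$ plus the left side of (15) for a stationary run, so it too tends to zero. With (14), this gives $E|t(\theta)-r(\theta,x)|\to0$.

Given $(s,Y')$, the variable $t(\theta)$ has distribution $\bar G$ and $r(\theta,x)$ is uniform. The expected Wasserstein distance from $\bar G$ to the uniform distribution is therefore at most $E|t(\theta)-r(\theta,x)|$. As the limit is continuous, the distribution function of $\bar G$ converges uniformly to the identity, in probability. By the Dvoretzky-Kiefer-Wolfowitz inequality, so does the empirical distribution function of the $t_j$. Hence $U(\theta)-t(\theta)\to0$ in probability, and

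$$E|U(\theta)-r(\theta,x)|\to0.$$

Finally, for every $\eta>0$ and every $\alpha$, the set $C_\alpha\triangle S_\alpha$ is contained in $\{|r-\alpha|\le\eta\}\cup\{|U-r|>\eta\}$. So the left side of (13) is at most $2\eta+E|U(\theta)-r(\theta,x)|/\eta$. Let $n\to\infty$ and then $\eta\to0$. □

Regions that ignore the data can also satisfy (12), so the content of Theorem 5 is that (12) and (13) hold together. A short or badly mixing run may give uninformative regions, but it cannot spoil their average coverage. The guarantee is not conditional on $x$, and it requires that $Q$, $P$, and the score be chosen without reference to the data. Nor do these results make importance sampling more efficient: the run length needed for an accurate posterior still depends on how well $Q$ covers the distributions $Q_\theta$.

With a proper prior, the compact set in the scheme of Geyer and Tierney can therefore be dropped. One adds the observed data to the sample, and adds an envelope if almost sure convergence is wanted. If regions of exact average coverage are wanted, one also makes a pilot run and a run through the data.
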